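# Logarithmic–quadratic regularizations for closed convex sets with a nonsupport point

Claude

*Autonomous unpublished manuscript*

### Abstract

Burachik, Scheimberg and Silva obtained zeroes of $T_1+T_2+\partial D$ under a condition that bounds $\langle\nabla D(x),w-x\rangle$ for each feasible $w$. We ask how large $D$ can be under a prescribed bound. In a reflexive space, every nonnegative, lower semicontinuous, convex bound vanishing at a point $y$ admits a largest $D$ with $D(y)=0$, and we compute it. For the bound $\frac14\|w-y\|^2$ on a closed convex set $C$, with a smooth and rotund norm, this function is a barrier with single-valued subdifferential exactly when $y$ is a nonsupport point of $C$. No interior point is needed. In a Hilbert space its inverse gradient is an average of projections. On the orthant it is a known logarithmic–quadratic kernel, and on every $C$ it satisfies the three-point inequality of such kernels. The resulting interior proximal method, started at a nonsupport point with steps bounded away from zero, converges weakly for every maximal monotone $T$ such that $0\in\operatorname{int}(\operatorname{dom}T-C)$ and $T+N_C$ has a zero.

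*Keywords:* Convex regularization; Maximal monotone operators; Logarithmic–quadratic proximal method; Nonsupport points; Legendre functions

## 1. Introduction

Throughout, $X$ is a reflexive real Banach space and $J=\partial(\frac12\|\cdot\|^2)$. The set $C\subset X$ is nonempty, closed and convex, with indicator function $\iota_C$ and normal cone $N_C$. We write $\Gamma(X)$ for the proper, convex, lower semicontinuous functions on $X$.

A point $y\in C$ is a *nonsupport point* if $N_C(y)=\{0\}$ or, equivalently, if the cone generated by $C-y$ is dense. The set of these points is denoted by $\operatorname{qi}C$. It equals $\operatorname{int}C$ when the latter is nonempty. In a separable space it is nonempty unless $C$ lies in a closed hyperplane [7].

Given a maximal monotone $T:X\rightrightarrows X^*$, interior proximal methods treat the problem

$$0\in T(x)+N_C(x)\tag{1}$$

through subproblems

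$$0\in T(x)+\partial D(x),\tag{2}$$

in which $D$ keeps the solution off the boundary of $C$. Burachik, Scheimberg and Silva [10] introduced a class of such functions, the convex regularizations, and studied (2) for $T=T_1+T_2$. Their main existence theorem [10, Theorem 8] assumes that

$$\sup_{(x,u)\in\operatorname{gph}\partial D}\langle u-u_0,w-x\rangle<\infty\tag{3}$$

for all $u_0\in\operatorname{rge}\partial D$ and $w\in\operatorname{dom}T_2$. For $u_0=0$ this supremum is the gap function

$$h_D(w):=\sup_{(x,u)\in\operatorname{gph}\partial D}\langle u,w-x\rangle ,$$

a section of the Fitzpatrick function of $\partial D$ [14].

A barrier has to be steep, while (3) limits steepness. The classical regularization $\frac12\|\cdot-y\|^2$ has gap function $\frac14\|\cdot-y\|^2$, but ignores the constraint. This suggests our question: *is there a largest convex function vanishing at $y$ whose gap function obeys the same bound on $C$, and is it a convex regularization?*

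We show that the largest function $D_y$ exists (Theorem 3). In a Hilbert space, with $P_C$ the metric projection, it is determined by

$$u\in\partial D_y(x)\iff x=\frac12\int_0^2P_C(y+tu)\,dt.\tag{4}$$

If the norm is smooth and rotund, $D_y$ is a convex regularization for every $y\in\operatorname{int}C$. For every $y\in\operatorname{qi}C$ it is one in a generalized sense that needs no interior (Theorem 4). In a Hilbert space it also satisfies

$$\langle u,w-x\rangle\le\tfrac12\|w-y\|^2-\tfrac12\|w-x\|^2-\tfrac14\|x-y\|^2\tag{5}$$

for all $w\in C$ and $u\in\partial D_y(x)$ (Theorem 8).

An inequality of type (5) is what makes the logarithmic–quadratic method of Auslender, Teboulle and Ben-Tiba [3] converge for general maximal monotone operators. Their kernels are built for polyhedra, and the double regularizations of [18] for boxes. The framework of proximal distances in [2] covers other sets, but takes such an inequality as a hypothesis. The analysis of Bregman methods in [9] requires paramonotonicity. Moreover, a continuous Legendre function on a convex body in $\mathbb R^n$ can satisfy the usual Bregman axioms only if the body is a polytope [15]. Legendre functions on general open convex sets are constructed in [8]. We know of no earlier barrier satisfying (5) on general closed convex sets, even in finite dimension.

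Averaging projections or maximizers over translations of the argument is a familiar smoothing device [6,11]. In (4) the average is taken over the step size instead.

## 2. Convex regularizations without interior points

Following [4], $D\in\Gamma(X)$ is *essentially strictly convex* if $(\partial D)^{-1}$ is locally bounded on its domain and $D$ is strictly convex on convex subsets of $\operatorname{dom}\partial D$. It is *Legendre* if, in addition, $\partial D$ is single-valued and locally bounded on its domain. A *convex regularization* associated to $C$ [10, Definition 2] is a Legendre function that attains its minimum and satisfies $\operatorname{int}\operatorname{dom}D=\operatorname{int}C=\operatorname{dom}\partial D$.

This excludes sets such as the positive cone of $L^2$. The following formulation does not mention the interior.

**Definition 1.** A function $D\in\Gamma(X)$ is a *generalized convex regularization associated to $C$, with center $y$*, if

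- (a) $y+s(C-y)\subset\operatorname{dom}D\subset C$ for all $s\in[0,1)$,
- (b) $D$ attains its minimum at $y$,
- (c) $D$ is essentially strictly convex and $\partial D$ is single-valued on its domain.

**Proposition 2.** *Let $D$ be as in Definition 1.*

- (a) *We have $y\in\operatorname{dom}\partial D\subset\operatorname{qi}C$.*
- (b) *If $\operatorname{int}C\ne\emptyset$, then $D$ is a convex regularization. Conversely, every convex regularization satisfies Definition 1.*
- (c) *If $\operatorname{int}C=\emptyset$, then $\operatorname{dom}\partial D\ne\operatorname{qi}C$.*

**Proof.** Part (a) follows from $0\in\partial D(y)$ and $\partial D(x)+N_C(x)\subset\partial D(x)$.

In (b), $\operatorname{qi}C=\operatorname{int}C$, and each interior point belongs to $y+s(C-y)$ for some $s<1$. So $D$ is finite, hence continuous, on $\operatorname{int}C$, and $\partial D$ is nonempty and locally bounded there. Conversely, $\operatorname{int}\operatorname{dom}D=\operatorname{int}C\ni y$ implies Definition 1(a).

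For (c), consider the sets

$$A_k=\{x\in C:\exists u\in\partial D(x),\ \|u\|\le k\},$$

$$B_k=\{x\in C:\exists u\in N_C(x),\ \|u\|\le k,\ \langle u,x-y\rangle\ge1\}.$$

They are closed, by reflexivity. Since $y\in\operatorname{qi}C$, every nonzero $u\in N_C(x)$ has $\langle u,x-y\rangle>0$. Therefore $\bigcup_kB_k=C\setminus\operatorname{qi}C$.

The sets $y+s(C-y)$, $0\le s<1$, lie in $\operatorname{qi}C$, so each $B_k$ is nowhere dense in $C$. By the Bishop–Phelps theorem, support points are dense in the boundary of $C$, which is all of $C$. So each $A_k$ is also nowhere dense in $C$. Baire's theorem gives a point of $C$ outside all these sets. $\square$

## 3. Existence of a largest regularization

We first solve the extremal problem for a general bound.

**Theorem 3.** *Let $\omega\in\Gamma(X)$ be nonnegative, with $\omega(y)=0$. Among the functions $E\in\Gamma(X)$ with $E(y)=0$ and $h_E\le\omega$ there is a largest one, $D$. Its conjugate is*

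$$D^*(u)=\int_0^1\omega^*(tu)\,\frac{dt}t.\tag{6}$$

*Moreover, $D\ge0$, $h_D=\omega$, and*

$$D(y+s(w-y))\le\omega(w)\log\frac1{1-s}\qquad(w\in\operatorname{dom}\omega,\ 0\le s<1).\tag{7}$$

**Proof.** All assertions are invariant under translation, so let $y=0$. Then $\omega^*\ge0=\omega^*(0)$, and $t\mapsto\omega^*(tu)/t$ is nondecreasing and left continuous on $(0,\infty)$.

Let $\Phi(u)$ be the integral in (6). The function $\Phi$ is convex, nonnegative, zero at the origin, and lower semicontinuous by Fatou's lemma. Put $D=\Phi^*$. Then $D\ge0=D(0)$ and $D^*=\Phi$. We proceed in four steps.

(1) *$h_D\le\omega$.*

If $u\in\partial D(x)$ and $0<s<1$, then

$$\int_s^1\omega^*(tu)\,\frac{dt}t=\Phi(u)-\Phi(su)\le(1-s)\langle u,x\rangle .$$

Dividing by $1-s$ and letting $s\uparrow1$ gives $\omega^*(u)\le\langle u,x\rangle$. This means that $\langle u,w-x\rangle\le\omega(w)$ for all $w$.

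(2) *If $E\in\Gamma(X)$, $E(0)=0$ and $h_E\le\omega$, then $E\le D$.*

On $\operatorname{gph}\partial E$ we have $\langle u,x\rangle\ge\omega^*(u)\ge0$. Maximality of $\partial E$ gives $0\in\partial E(0)$, so $E^*\ge0=E^*(0)$. We claim that

$$E^*(rv)\ge E^*(v)+(r-1)\omega^*(v)\qquad(v\in X^*,\ r>1).\tag{8}$$

We may assume $E^*(rv)<\infty$, and then $E^*(v)<\infty$. Let $v_k$ minimize $E^*+\frac k2\|\cdot-v\|^2$. Since $\frac k2\|v_k-v\|^2\le E^*(v)$, we have $v_k\to v$. The optimality condition provides $x_k\in\partial E^*(v_k)$ with $\langle v-v_k,x_k\rangle\ge0$. Hence

$$
\begin{aligned}
E^*(rv)&\ge E^*(v_k)+\langle rv-v_k,x_k\rangle\\
&\ge E^*(v_k)+(r-1)\langle v_k,x_k\rangle\\
&\ge E^*(v_k)+(r-1)\omega^*(v_k).
\end{aligned}
$$

Lower semicontinuity yields (8).

Apply (8) with $v=ju/N$ and $r=(j+1)/j$, and sum over $j$:

$$E^*(u)\ge\sum_{j=1}^{N-1}\frac1j\,\omega^*(ju/N)\ge\int_0^{1-1/N}\omega^*(tu)\,\frac{dt}t .$$

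Thus $E^*\ge\Phi$, that is, $E\le D$.

(3) *$h_D=\omega$.*

The function $h_D$ is convex and lower semicontinuous. It is nonnegative because $0\in\partial D(0)$, and it vanishes at $0$ by Step 1. Step 2, with $h_D$ in place of $\omega$ and $E=D$, gives

$$\int_0^1h_D^*(tu)\,\frac{dt}t\le\int_0^1\omega^*(tu)\,\frac{dt}t .$$

On the other hand, $h_D^*\ge\omega^*$. If $\omega^*(u)<\infty$, both integrals are finite, so the integrands agree almost everywhere. By left continuity they agree at $t=1$. Hence $h_D^*=\omega^*$.

(4) *Inequality (7) holds.*

Use $\omega^*(tu)\ge0$ for $t<1-s$, and $\omega^*(tu)\ge t\langle u,w\rangle-\omega(w)$ for the remaining $t$. This gives $\Phi(u)\ge\langle u,sw\rangle-\omega(w)\log\frac1{1-s}$ for every $u$. $\square$

In particular, every nonnegative function in $\Gamma(X)$ that vanishes somewhere is the gap function of a subdifferential.

We now turn to the quadratic bound. For $y\in C$, let $D_y$ be the function given by Theorem 3 for

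$$\omega=\tfrac14\|\cdot-y\|^2+\iota_C .$$

When the norm is rotund, let $p_y(u)$ be the unique maximizer of $\langle u,z\rangle-\frac12\|z-y\|^2$ over $z\in C$. In a Hilbert space, $p_y(u)=P_C(y+u)$.

**Theorem 4.** *Let $X$ be smooth and rotund, and let $y\in C$.*

(a) *We have $D_y\ge\frac12\|\cdot-y\|^2+\iota_C$, with equality at $x$ whenever $2x-y\in C$. The conjugate $D_y^*$ is finite and Gâteaux differentiable, and*

$$u\in\partial D_y(x)\iff x=\frac12\int_0^2p_y(tu)\,dt.\tag{9}$$

(b) *If $u\in\partial D_y(x)$, $w\in C$ and $p_t=p_y(tu)$, then*

$$\langle u,w-x\rangle\le\frac12\int_0^2\Big(\langle J(p_t-y),w-y\rangle-\tfrac34\|p_t-y\|^2\Big)dt.\tag{10}$$

*Consequently, $D_y$ satisfies (3) for all $u_0\in X^*$ and $w\in C$.*

(c) *The function $D_y$ is a generalized convex regularization associated to $C$ if and only if $y\in\operatorname{qi}C$. In that case $D_y=+\infty$ outside $\operatorname{qi}C$.*

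**Proof.** Again let $y=0$, and write $D=D_0$, $p=p_0$ and $\Phi=D^*$. Put

$$m(u)=\max_{z\in C}\big\{\langle u,z\rangle-\tfrac12\|z\|^2\big\}.$$

Then $\omega^*(u)=\frac12m(2u)$, so that

$$\Phi(u)=\frac12\int_0^2m(tu)\,\frac{dt}t.\tag{11}$$

The maximizer $p(u)$ is characterized in $C$ by

$$\langle u-Jp(u),w-p(u)\rangle\le0\qquad(w\in C).\tag{12}$$

Taking $w=0$ shows that $\|p(u)\|\le\|u\|$. There are four steps.

(1) *Proof of (a).*

Since $m(u)\le\frac12\|u\|^2$ and $m(u)\le\sup_{z\in C}\langle u,z\rangle$, the same bounds hold for $\Phi$. They give the lower bound on $D$.

The continuous convex function $m$ has $\partial m(u)=\{p(u)\}$. So it is Gâteaux differentiable, and $p$ is norm-to-weak continuous. In particular, $t\mapsto p(tu)$ is Bochner integrable on $[0,2]$, by Pettis' theorem. As $p$ is bounded on bounded sets, we may differentiate (11) under the integral, and (9) follows.

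If $2x\in C$ and $u=Jx$, then $p(tu)=tx$ for $0\le t\le2$. Hence $u\in\partial D(x)$ and $D(x)=\langle u,x\rangle-\Phi(u)=\frac12\|x\|^2$.

(2) *Proof of (b).*

The function $\mu(t)=m(tu)$ is continuously differentiable, and

$$\mu(0)=0,\qquad\mu'(t)=\langle u,p_t\rangle,\qquad t\mu'(t)-\mu(t)=\tfrac12\|p_t\|^2 .$$

Integration by parts gives $\int_0^2t\mu'\,dt=2\mu(2)-\int_0^2\mu\,dt$. Therefore

$$\int_0^2(t-1)\mu'\,dt=\mu(2)-\int_0^2\mu\,dt=\frac12\int_0^2(t\mu'-\mu)\,dt=\frac14\int_0^2\|p_t\|^2dt .$$

By (9), $\frac12\int_0^2\mu'\,dt=\langle u,x\rangle$. It follows that

$$\frac12\int_0^2\langle tu,w-p_t\rangle\,dt=\langle u,w-x\rangle-\frac18\int_0^2\|p_t\|^2dt .$$

By (12), the integrand on the left is at most $\langle Jp_t,w\rangle-\|p_t\|^2$. This proves (10).

Finally, $a\rho-\frac34\rho^2\le\frac13a^2$ for all real $a$ and $\rho$. So (9) and (10) give

$$\langle u-u_0,w-x\rangle\le\|u_0\|\|w\|+\tfrac13(\|w\|+\|u_0\|)^2 .$$

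(3) *The equivalence in (c).*

Necessity follows from Proposition 2(a), since $0\in\partial D(0)$.

Suppose that $0\in\operatorname{qi}C$. Conditions (a) and (b) of Definition 1 follow from (7) and Step 1. The operator $(\partial D)^{-1}=\nabla\Phi$ is single-valued and bounded on bounded sets, so $D$ is essentially strictly convex.

It remains to show that $u,v\in\partial D(x)$ implies $u=v$. For such $u$ and $v$, the function $\Phi$ is affine on $[u,v]$. By (11) and the convexity and continuity of $m$,

$$m\Big(t\,\frac{u+v}2\Big)=\frac{m(tu)+m(tv)}2\qquad(0<t\le2).\tag{13}$$

As $t\downarrow0$, the sets $t^{-1}C$ increase to a dense cone. Hence, for every $q\in X^*$,

$$t^{-2}m(tq)=\max_{z\in t^{-1}C}\big\{\langle q,z\rangle-\tfrac12\|z\|^2\big\}\longrightarrow\tfrac12\|q\|^2 .$$

Dividing (13) by $t^2$ and passing to the limit, we get $\|\frac{u+v}2\|^2=\frac12(\|u\|^2+\|v\|^2)$. The dual of a smooth reflexive space is rotund, so $u=v$. (Recovering strict convexity from a limit of the averaged terms is the idea behind Godefroy's transfer method in renorming theory [12, Chapter II].)

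(4) *If $0\in\operatorname{qi}C$, then $D$ is infinite at support points.*

Let $0\ne n\in N_C(x)$, so that $\langle n,x\rangle>0$. By (6), for every $r>0$,

$$D(x)\ge r\langle n,x\rangle-\Phi(rn)=\int_0^r\beta(t)\,\frac{dt}t,\qquad\beta(t)=\min_{w\in C}\big\{t\langle n,x-w\rangle+\tfrac14\|w\|^2\big\}.$$

The two terms in the minimum are nonnegative and cannot vanish together. So $\beta$ is positive and nondecreasing on $(0,\infty)$, and the integral diverges as $r\to\infty$. $\square$

Every reflexive space has an equivalent smooth and rotund norm [1], and Definition 1 is unaffected by renorming. Proposition 2(a) and Theorem 4 therefore give the following result, with no separability assumption.

**Corollary 5.** *A closed convex subset of a reflexive Banach space has a generalized convex regularization if and only if it has a nonsupport point. The possible centers are exactly the nonsupport points.*

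Formula (9) is easily evaluated on the two sets used as examples in [10]. Let

$$\theta(s)=\begin{cases}\frac12(s-1)^2,&s\ge\frac12,\\[2pt]\frac18-\frac14\log(2s),&0<s\le\frac12,\\[2pt]+\infty,&s\le0.\end{cases}$$

- Let $C=\mathbb R^n_+$ in Euclidean space, and let $y\in\mathbb R^n_{++}$. Then (4) gives $x_j=y_j+u_j$ if $u_j\ge-y_j/2$, and $x_j=-y_j^2/(4u_j)$ otherwise. Thus
 $$D_y(x)=\sum_{j=1}^ny_j^2\,\theta(x_j/y_j),$$
 a second-order homogeneous kernel. The conjugate $\theta^*(r)$ equals $r+\frac12r^2$ for $r\ge-\frac12$, and $-\frac14\log(-2r)-\frac38$ otherwise. This is the quadratic–logarithmic penalty of Ben-Tal and Zibulevsky [5].

- Let $C$ be the closed unit ball of a smooth and rotund $X$. Then $D_0(x)=\theta(1-\|x\|)$.

## 4. Existence of solutions

The standing assumption of [10] is $\operatorname{dom}T_1\cap\operatorname{int}\operatorname{dom}T_2\ne\emptyset$. We replace it by

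$$0\in\operatorname{int}(\operatorname{dom}T-C).\tag{14}$$

Their assumption implies (14) for $T=T_1+T_2$ and $C=\overline{\operatorname{dom}T_2}$. Condition (14) also holds for every $C$ when $T$ is everywhere defined.

We use the lemma on which [10, Theorem 8] rests, but apply it in the dual space.

**Lemma 6** [16, Lemma 2.1; 10, Lemma 3]. *Let $Y$ be a reflexive Banach space, $M:Y\rightrightarrows Y^*$ maximal monotone, and $F\subset Y^*$. Suppose that for each $f\in F$ there is $u_0\in Y$ with*

$$\sup_{(u,\xi)\in\operatorname{gph}M}\langle\xi-f,u_0-u\rangle<\infty .$$

*Then $\operatorname{int}\operatorname{conv}F\subset\operatorname{rge}M$.*

**Theorem 7.** *Let $T$ be maximal monotone and satisfy (14). If $D\in\Gamma(X)$ has $\operatorname{rge}\partial D=X^*$ and satisfies (3) for all $u_0\in X^*$ and $w\in C$, then (2) has a solution.*

*In particular, if $X$ is smooth and rotund and $y\in\operatorname{qi}C$, then $T+\partial D_y$ has exactly one zero, and this zero belongs to $\operatorname{qi}C$.*

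**Proof.** Define $M:X^*\rightrightarrows X$ by $M(u)=\partial D^*(u)-T^{-1}(-u)$. Since $\partial D^*$ is everywhere defined, $M$ is maximal monotone [17, Theorem 1].

Let $w\in C$ and $(a,b)\in\operatorname{gph}T$, and put $u_0=-b$. Every element of $M(u)$ has the form $x-c$, with $u\in\partial D(x)$ and $-u\in T(c)$. By monotonicity of $T$,

$$
\begin{aligned}
\langle u_0-u,(x-c)-(w-a)\rangle&=\langle u-u_0,w-x\rangle-\langle-u-b,c-a\rangle\\
&\le\langle u-u_0,w-x\rangle .
\end{aligned}
$$

The last expression is bounded above, by (3). Lemma 6 with $F=C-\operatorname{dom}T$ gives $0\in\operatorname{rge}M$, so (2) has a solution.

By Theorem 4 this applies to $D_y$. The zero is unique because $\partial D_y$ is strictly monotone, and it lies in $\operatorname{qi}C$ by Proposition 2(a). $\square$

When $\operatorname{int}C=\emptyset$, no generalized convex regularization allows (14) to be replaced by $\operatorname{dom}T\cap\operatorname{qi}C\ne\emptyset$. Indeed, Proposition 2(c) provides $a\in\operatorname{qi}C\setminus\operatorname{dom}\partial D$, and (2) has no solution for $T=N_{\{a\}}$.

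## 5. Convergence in Hilbert spaces

In this section $X$ is a Hilbert space, identified with its dual.

**Theorem 8.** *Let $y\in C$. Then (5) holds for all $w\in C$ and $(x,u)\in\operatorname{gph}\partial D_y$.*

*Moreover, let $E\in\Gamma(X)$ satisfy $E(y)=0$ and*

$$\langle u,w-x\rangle\le\tfrac12\|w-y\|^2-\tfrac12\|w-x\|^2\qquad\big(w\in C,\ (x,u)\in\operatorname{gph}\partial E\big).$$

*Then $E\le2D_y$.*

**Proof.** Here $J$ is the identity. By (9), (10) and Jensen's inequality,

$$\langle u,w-x\rangle\le\langle x-y,w-y\rangle-\tfrac34\|x-y\|^2 .$$

The right-hand side equals that of (5). For the second assertion, note that $h_{E/2}\le\frac14\|\cdot-y\|^2$ on $C$, and apply Theorem 3. $\square$

The coefficient $\frac14$ in (5) cannot be increased: take $C=\mathbb R_+$, $y=1$, $w=0$ and let $x\downarrow0$.

Consider now the interior proximal method

$$x^0\in\operatorname{qi}C,\qquad0\in\lambda_kT(x^{k+1})+\partial D_{x^k}(x^{k+1}).\tag{15}$$

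Inequality (5) says that $u-(x-y)$ is an $\varepsilon$-normal to $C$ at $x$, with $\varepsilon=\frac14\|x-y\|^2$. So (15) fits the relative error scheme of Solodov and Svaiter [19]. Once (5) is available, the convergence argument follows the pattern of [3,19].

**Theorem 9.** *Let $T$ be maximal monotone and satisfy (14), let $\lambda_k\ge\lambda>0$, and let $S$ be the solution set of (1). For each $x^0\in\operatorname{qi}C$, (15) defines a unique sequence in $\operatorname{qi}C$.*

- (a) *If $S\ne\emptyset$, then $\{x^k\}$ converges weakly to a point of $S$.*
- (b) *If $S=\emptyset$, then $\{x^k\}$ is unbounded.*
- (c) *Suppose that $S\ne\emptyset$ and that, for some $\kappa>0$, $\operatorname{dist}(w,S)\le\kappa\|b\|$ whenever $b\in(T+N_C)(w)$ and $\|b\|$ is small enough. Then $\{x^k\}$ converges in norm, at a linear rate.*

**Proof.** The sequence is well defined by Theorem 7 and induction.

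The operator $A=T+N_C$ is maximal monotone. To see this, fix $z\in X$ and let $D=\frac12\|\cdot-z\|^2+\iota_C$. The supremum in (3) is at most $D(w)+D^*(u_0)-\langle u_0,w\rangle$. Theorem 7 gives $z\in\operatorname{rge}(I+A)$, and Minty's theorem applies.

Put $\delta_k=\|x^{k+1}-x^k\|$. For $(w,b)\in\operatorname{gph}A$, monotonicity and (5) give

$$2\lambda_k\langle b,x^{k+1}-w\rangle\le\|w-x^k\|^2-\|w-x^{k+1}\|^2-\tfrac12\delta_k^2.\tag{16}$$

(a) Taking $w\in S$ and $b=0$, we see that $\|w-x^k\|$ is nonincreasing and that $\delta_k\to0$. Hence the right-hand side of (16) tends to zero for every $w$. Each weak cluster point $\bar x$ therefore satisfies $\langle b,\bar x-w\rangle\le0$ on $\operatorname{gph}A$, and lies in $S$ by maximality. Opial's lemma gives weak convergence.

(b) Let $\Lambda_N=\sum_{k<N}\lambda_k$ and $\bar x^N=\Lambda_N^{-1}\sum_{k<N}\lambda_kx^{k+1}$. Summing (16) gives

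$$\langle b,\bar x^N-w\rangle\le\frac{\|w-x^0\|^2}{2\Lambda_N}.$$

If $\{x^k\}$ were bounded, a weak cluster point of $\{\bar x^N\}$ would belong to $S$.

(c) Take $w=(I+\lambda_kA)^{-1}x^k$ and $b=(x^k-w)/\lambda_k$ in (16). Expanding the inner product gives $\|x^{k+1}-w\|\le\delta_k/2$, and hence $\|b\|\le3\delta_k/(2\lambda)$. With $d_k=\operatorname{dist}(x^k,S)$, for large $k$ we obtain

$$d_{k+1}\le\tfrac12(1+3\kappa/\lambda)\,\delta_k .$$

Also $d_{k+1}^2\le d_k^2-\frac12\delta_k^2$, by (16). Therefore

$$\Big(1+\frac2{(1+3\kappa/\lambda)^2}\Big)d_{k+1}^2\le d_k^2 .$$

Since distances to points of $S$ are nonincreasing, the weak limit $\bar x$ satisfies $\|x^k-\bar x\|\le2d_k$. $\square$

We close with an application to a nonpolyhedral cone. Let $X$ be the space of symmetric matrices of a given order, with the Frobenius norm. Let $C$ be the positive semidefinite cone, and write $Z_+=P_C(Z)$. Consider the problem

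$$\min f(\xi)\quad\text{subject to}\quad G(\xi)\preceq0 .$$

Here $f:\mathbb R^d\to\mathbb R$ and $G:\mathbb R^d\to X$ are of class $C^2$, and $L(\cdot,Y)=f+\langle Y,G(\cdot)\rangle$ is convex for every $Y\succeq0$. The dual function is $g(Y)=\inf_\xi L(\xi,Y)$ on $C$, and $-\infty$ elsewhere.

By (6),

$$D_Y^*(U)=\frac14\int_0^2\big(\|(Y+tU)_+\|^2-\|Y\|^2\big)\frac{dt}t .$$

So $\mathcal L_\lambda(\xi,Y):=f(\xi)+\lambda^{-1}D_Y^*(\lambda G(\xi))$ is the mean of the classical augmented Lagrangian over penalty parameters in $(0,2\lambda)$. The classical one is in general only once differentiable. For the smooth exponential multiplier method on this cone, the analysis in [13] yields optimality of the cluster points of the multipliers. The averaged function gives second derivatives together with convergence of the whole sequence.

**Corollary 10.** *For $Y\succ0$ and $\lambda>0$, the function $\mathcal L_\lambda(\cdot,Y)$ is of class $C^2$.*

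*Suppose that $g$ attains a finite maximum, that $Y^0\succ0$, that $\lambda_k\ge\lambda>0$, and that the minimizers in*

$$\xi^{k+1}\in\operatorname{argmin}\mathcal L_{\lambda_k}(\cdot,Y^k),\qquad Y^{k+1}=\frac12\int_0^2\big(Y^k+t\lambda_kG(\xi^{k+1})\big)_+\,dt$$

*exist. Then every $Y^k$ is positive definite and $\{Y^k\}$ converges to a maximizer of $g$. Furthermore, $G(\xi^k)_+\to0$ and $f(\xi^k)\to\max g$.*

**Proof.** The map $Z\mapsto Z_+$ is nonexpansive, and it is continuously differentiable near every nonsingular matrix. If $Y\succ0$, then $\det(Y+tU)$ is a nonzero polynomial in $t$ and has finitely many roots. Dominated convergence in (4) shows that $\nabla D_Y^*$ is continuously differentiable. This proves the first assertion.

By (4), $\lambda_kG(\xi^{k+1})\in\partial D_{Y^k}(Y^{k+1})$, so $Y^{k+1}\succ0$ by induction. The chain rule shows that $\xi^{k+1}$ is a stationary point, hence a minimizer, of $L(\cdot,Y^{k+1})$. Thus $-G(\xi^{k+1})\in T(Y^{k+1})$ for $T=\partial(-g)$, and $\{Y^k\}$ satisfies (15). Condition (14) holds because $Y^1\in\operatorname{dom}T\cap\operatorname{int}C$. By Theorem 9, $Y^k$ converges to a maximizer $Y^*$ of $g$.

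From $Z_+\succeq Z$ we get $\lambda_kG(\xi^{k+1})\preceq Y^{k+1}-Y^k$, and so $G(\xi^k)_+\to0$. Consequently,

$$f(\xi^k)\ge g(Y^*)-\langle Y^*,G(\xi^k)\rangle\ge g(Y^*)-o(1).$$

Finally, (5) with $w=0$ gives $-\langle Y^k,G(\xi^k)\rangle\le o(1)$. Hence

$$f(\xi^k)=g(Y^k)-\langle Y^k,G(\xi^k)\rangle\le g(Y^*)+o(1).\qquad\square$$

## References

[1] E. Asplund, Averaged norms, *Israel J. Math.* 5 (1967) 227–233.

[2] A. Auslender, M. Teboulle, Interior gradient and proximal methods for convex and conic optimization, *SIAM J. Optim.* 16 (2006) 697–725.

[3] A. Auslender, M. Teboulle, S. Ben-Tiba, A logarithmic–quadratic proximal method for variational inequalities, *Comput. Optim. Appl.* 12 (1999) 31–40.

[4] H.H. Bauschke, J.M. Borwein, P.L. Combettes, Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces, *Commun. Contemp. Math.* 3 (2001) 615–647.

[5] A. Ben-Tal, M. Zibulevsky, Penalty/barrier multiplier methods for convex programming problems, *SIAM J. Optim.* 7 (1997) 347–366.

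[6] Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, F. Bach, Learning with differentiable perturbed optimizers, *Adv. Neural Inf. Process. Syst.* 33 (2020).

[7] J.M. Borwein, A.S. Lewis, Partially finite convex programming, Part I: Quasi relative interiors and duality theory, *Math. Programming* 57 (1992) 15–48.

[8] J.M. Borwein, J.D. Vanderwerff, Convex functions of Legendre type in general Banach spaces, *J. Convex Anal.* 8 (2001) 569–581.

[9] R.S. Burachik, A.N. Iusem, A generalized proximal point algorithm for the variational inequality problem in a Hilbert space, *SIAM J. Optim.* 8 (1998) 197–216.

[10] R.S. Burachik, S. Scheimberg, P.J.S. Silva, A note on the existence of zeroes of convexly regularized sums of maximal monotone operators, *J. Math. Anal. Appl.* 280 (2003) 313–320.

[11] C. Chen, O.L. Mangasarian, A class of smoothing functions for nonlinear and mixed complementarity problems, *Comput. Optim. Appl.* 5 (1996) 97–138.

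[12] R. Deville, G. Godefroy, V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

[13] M. Doljansky, M. Teboulle, An interior proximal algorithm and the exponential multiplier method for semidefinite programming, *SIAM J. Optim.* 9 (1998) 1–13.

[14] S. Fitzpatrick, Representing monotone operators by convex functions, *Proc. Centre Math. Anal. Austral. Nat. Univ.* 20 (1988) 59–65.

[15] E. Pauwels, On the nature of Bregman functions, *Oper. Res. Lett.* 57 (2024).

[16] S. Reich, The range of sums of accretive and monotone operators, *J. Math. Anal. Appl.* 68 (1979) 310–317.

[17] R.T. Rockafellar, On the maximality of sums of nonlinear monotone operators, *Trans. Amer. Math. Soc.* 149 (1970) 75–88.

[18] P.J.S. Silva, J. Eckstein, Double-regularization proximal methods, with complementarity applications, *Comput. Optim. Appl.* 33 (2006) 115–156.

[19] M.V. Solodov, B.F. Svaiter, A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator, *Set-Valued Anal.* 7 (1999) 323–345.
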